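# Optimal Data Pruning for Nearest Neighbor Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far data pruning can improve the scaling law of the $k$-nearest neighbor ($k$-NN) classifier. On $n$ points in dimension $d$, its excess risk generically stalls at $n^{-4/(d+4)}$, however smooth the problem is. We show that deleting a vanishing fraction of the points, without reading their labels, removes this barrier. The deletion probabilities make the difference of the two class densities harmonic around the decision boundary, so that the mean value property cancels the bias of the vote to all orders.

For a known analytic distribution, the best random thinning of a fraction $\varepsilon$ yields a risk of exact order $\min\{n^{-4/(d+4)},\,n^{-1}\varepsilon^{-d/2}\}$. When the thinning is learned from $m\le n$ pilot samples at smoothness $s>2$, we obtain the rate $m^{-2s/(2s+d)}(m/n)^{4/(d+4)}$. No classifier that is monotone in the $n$ labels does better. For $m=n$, the unmodified $k$-NN rule becomes minimax optimal at every such smoothness.

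**Highlights**

- Label-blind pruning improves the exponent of $k$-NN over training on the full sample.
- The training density is used to generate an anti-bias that cancels all orders of the bias.
- The dependence on the pruning budget and on the pilot size is sharp, with no logarithmic gaps.
- Pruned $k$-NN is rate-optimal among all voting rules with nonnegative label-blind weights.

## 1. Introduction

Data pruning tries to improve a fixed learning algorithm by changing only the examples that it sees. Sorscher et al. (2022) asked whether pruning can improve the power law by which the error decays, and not just its constant. Their affirmative answer is a statistical mechanics calculation for a perceptron, with a perfect pruning score and a vanishing retained fraction. Rigorous studies have found gains by constant factors (Kolossov et al., 2024) and obstructions for score-based rules (Ayed and Hayou, 2023).

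The classical instance of this question is the editing of the training set of a nearest neighbor classifier (Hart, 1968; Wilson, 1972). Here the power law is well understood. Under regularity conditions, the excess risk of $k$-NN is asymptotic to

$$B_1/k+B_2(k/n)^{4/d}\tag{1}$$

(Hall et al., 2008; Samworth, 2012). Generically $B_2>0$, so the best rate is $n^{-4/(d+4)}$, although smoothness $s>2$ permits $n^{-2s/(2s+d)}$. The nearest neighbor methods known to reach the faster rate give some neighbors negative weight (Samworth, 2012; Okuno and Shimodaira, 2020). To our knowledge, it has remained open whether selecting the training inputs can take the plain majority vote past this barrier, and how far. We settle this problem.

**Properties of pruning schemes.** We call a scheme

- **blind**, if no point is kept or deleted on account of its own label;
- **light**, if the expected fraction of deleted points tends to zero;
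- **optimal**, if no selection based on the same side information gives a better rate.

Our goal is a scheme with all three properties.

Let $(X_i,Y_i)_{i\le n}$ be i.i.d. from a law $P$ on $\mathcal X\times\{-1,1\}$, where $\mathcal X=[0,1]^d$. Write $p$ for the input density, $f(x)=\mathbb E[Y\mid X=x]$, and $g=fp$ for the *signed density*. The decision boundary is $S=\{g=0\}$, and a classifier $\psi$ has excess risk

$$\mathcal E(\psi)=\int_{\mathcal X}|g(x)|\,\mathbf 1\{\psi(x)\ne\operatorname{sgn}g(x)\}\,dx .$$

A *thinning* is a measurable function $\pi:\mathcal X\to[\frac12,1]$. It keeps point $i$ independently with probability $\pi(X_i)$, and so deletes the expected fraction $\varepsilon(\pi)=\int(1-\pi)p$. The classifier $\psi_{k,\pi}$ takes the unweighted majority of the $k$ nearest kept points. Ties in the vote give $+1$, and all kept points vote if there are fewer than $k$. The test distribution remains $P$.

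Our approach joins two ideas of Panknin, Müller and Nakajima (2021). The first is to express the risk of a local method through its training density and then optimize that density. They do this for smoothers whose leading bias is independent of the density. The second comes from their analysis of anisotropic bandwidths. If the second-order bias has a root, then a small, deliberate deviation from that root produces an *anti-bias* that cancels the higher orders. With bandwidths, such a root exists only where the Hessian is indefinite.

We let the training density produce the anti-bias. The bias of a vote is governed by the Laplacian of $\pi g$, and on the decision boundary

$$\Delta(\pi g)=\pi\,\Delta g+2\,\nabla\pi\cdot\nabla g .$$

This is affine in $\nabla\pi$, so it has a root whenever $\nabla g\neq0$. Classification needs the cancellation only near $S$, which is why few deletions suffice.

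Sec. 2 finds the optimal rate for a known distribution. Sec. 3 learns the thinning from a pilot sample. Sec. 4 proves the matching lower bound and reviews related work. Sec. 5 works through an example, and Sec. 6 concludes.

## 2. Analyzing Optimal Thinning for a Known Distribution

We write $B(x,r)$ for the closed Euclidean ball intersected with $\mathcal X$, and $\|D^jg\|$ for the operator norm of the $j$-th derivative. Positive constants $c,C$ may change from line to line. They depend only on $d,s,L$, except in Sec. 2.2, where they may depend on $P$. We fix a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals one on $[-\frac12,\frac12]$.

**Definition 1.** Let $s>2$ and $L\ge2$, and let $\ell$ be the largest integer strictly below $s$. The class $\mathcal P_s(L)$ consists of the laws with the following properties.

1. The input density satisfies $1/L\le p\le L$.
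2. We have $\|D^jg\|\le L$ for $j\le\ell$, and $D^\ell g$ is $(s-\ell)$-Hölder with constant $L$.
3. If $|g(x)|\le1/L$, then $\|\nabla g(x)\|\ge1/L$ and $\operatorname{dist}(x,\partial\mathcal X)\ge1/L$.

A nonvanishing gradient on $S$ is also assumed in the derivation of (1). Divide $\mathcal X$ into $O(1)$ small cubes. On each cube that meets $\{|g|\le1/L\}$, some partial derivative of $g$ stays away from zero. Fubini's theorem therefore gives

$$\operatorname{Vol}\{|g|\le t\}\le Ct,\qquad \operatorname{Vol}\big(\{|g|\le t\}\cap B(y,r)\big)\le Ctr^{d-1},\tag{2}$$

the first for all $t>0$ and the second for $t\le1/L$.

### 2.1. Preliminaries

Let $P\in\mathcal P_s(L)$ and $h=(k/n)^{1/d}$. Let $N_x(r)$ be the number of kept points in $B(x,r)$, and let $V_x(r)$ be the sum of their labels. Their means are $nF_x(r)$ and $nG_x(r)$, where

$$F_x(r)=\int_{B(x,r)}\pi p,\qquad G_x(r)=\int_{B(x,r)}\pi g .$$

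We have $F_x(r)\asymp r^d$ for $r\le\frac12$. Hence we can fix constants $0<a<1<b$ and $c_0>0$ such that, for all $k\le c_0n$, all $x$ and all thinnings,

$$nF_x(ah)\le k/4,\qquad nF_x(bh)\ge2k,\qquad bh\le1/(2L^2).$$

For $\sigma\in\{-1,1\}$, define the event

$$W_x^\sigma=\big\{N_x(ah)<k/2,\ \ N_x(bh)\ge k,\ \ \sigma V_x(r)>0\text{ for all }r\in[ah,bh]\big\}.$$

Distances to $x$ are almost surely distinct, so $\psi_{k,\pi}(x)=\sigma$ on this event.

**Lemma 2.** Let $k\le c_0n$, $x\in\mathcal X$ and $0<t\le1$. With probability at least $1-Ce^{-ckt^2}$, we have $N_x(ah)<k/2$, $N_x(bh)\ge k$, and

$$|N_x(r)-nF_x(r)|\le kt,\qquad|V_x(r)-nG_x(r)|\le kt\qquad\text{for all }r\le bh.\tag{3}$$

Consequently, for any $\tau>0$,

$$\sigma G_x(r)\ge\tau h^d\ \text{ on }[ah,bh]\quad\Longrightarrow\quad\mathbb P(W_x^\sigma\text{ fails})\le Ce^{-ck\tau^2}.\tag{4}$$

*Proof.* The two count conditions follow from Chernoff's bound.

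Let $N^\pm(r)$ count the kept points in $B(x,r)$ with label $\pm1$. The variable $M=N^+(bh)$ is binomial with mean at most $Ck$. By Bernstein's inequality, it lies within $kt/4$ of its mean except with probability $2e^{-ckt^2}$.

Given $M$, the distances of these points to $x$ are i.i.d. with distribution function $\mathbb EN^+(r)/\mathbb EM$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), their empirical distribution function deviates from it by more than $\lambda$ with probability at most $2e^{-2M\lambda^2}$. Taking $\lambda=kt/(4M)$ gives $\sup_{r\le bh}|N^+(r)-\mathbb EN^+(r)|\le kt/2$ with the stated probability. The same holds for $N^-$, and (3) follows.

For (4), note that $nh^d=k$ and that its hypothesis forces $\tau\le C$. Apply (3) with $t=\min\{\tau/2,1\}$. ∎

If $u$ is $C^2$ on a full ball $B$ with center $x$ and radius $r$, then

$$\frac{r^2}{2d+4}\inf_B\Delta u\ \le\ \frac1{\operatorname{Vol}B}\int_Bu-u(x)\ \le\ \frac{r^2}{2d+4}\sup_B\Delta u.\tag{5}$$

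The left inequality is the mean value inequality for the subharmonic function $u(y)-(\inf_B\Delta u)\|y-x\|^2/(2d)$. The right one follows by changing signs. We can now display how the risk depends on the training density.

**Proposition 3.** Let $\pi$ be a $C^2$ thinning, let $k\le c_0n$, and put $\Lambda(x)=\sup_{B(x,bh)}|\Delta(\pi g)|$. Then

$$\mathbb E\,\mathcal E(\psi_{k,\pi})\le\int|g(x)|\,\mathbb P\big(W_x^{\operatorname{sgn}g(x)}\text{ fails}\big)\,dx\le\frac Ck+\int_{\{|g|\le1/L\}}|g|\,\mathbf 1\{|g|\le b^2h^2\Lambda\}.\tag{6}$$

*Proof.* Let $\sigma=\operatorname{sgn}g(x)$. If $|g(x)|>1/L$, then $\sigma g\ge1/(2L)$ on $B(x,bh)$.

If $b^2h^2\Lambda(x)<|g(x)|\le1/L$, then $B(x,bh)$ is a full ball. By (5), the average of $\sigma\pi g$ over $B(x,r)$ is at least $|g(x)|/2-|g(x)|/6$ for every $r\le bh$.

In both cases (4) applies with $\tau=c|g(x)|$. Finally, (2) and a dyadic decomposition give $\int|g|e^{-ckg^2}\le C/k$. ∎

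For $\pi\equiv1$, the bound (6) is $O(1/k+h^4)$, in agreement with (1).

### 2.2. Harmonic Thinning

The second term of (6) disappears if $\pi g$ is harmonic in a band around $S$. This can be arranged with few deletions, and no other thinning uses its budget better.

**Theorem 4.** Let $P\in\mathcal P_s(L)$. Assume that $g$ is real-analytic near $S$ and that $\Delta g$ is nonzero at some point of $S$. Then there are $c_1>0$ and $n_0$ such that, uniformly in $n\ge n_0$ and $\varepsilon\in[0,1]$,

$$\inf_{\pi:\ \varepsilon(\pi)\le\varepsilon}\ \ \min_{k\le c_1n}\ \mathbb E\,\mathcal E(\psi_{k,\pi})\ \asymp\ \min\Big\{n^{-\frac4{d+4}},\ \frac1{n\,\varepsilon^{d/2}}\Big\}.$$

In particular, any fixed positive budget gives the rate $1/n$ in every dimension.

*Proof.* **Upper bound.** The first rate is attained by $\pi\equiv1$ and $k\asymp n^{4/(d+4)}$. So let $\varepsilon\ge n^{-2/(d+4)}$.

The set $S$ is a compact analytic hypersurface. By the Cauchy–Kovalevskaya theorem, Laplace's equation with analytic Cauchy data on such a hypersurface has an analytic solution in a neighborhood of it. Let $u$ solve

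$$\Delta u=0\ \text{ near }S,\qquad u=0\ \text{ and }\ \nabla u=\nabla g\ \text{ on }S.$$

Then $A=u/g$ is analytic near $S$ and equals one on $S$. Thus $|A-1|\le K|g|$ near $S$ for some constant $K$. For small $w>0$, put

$$\pi=1-\chi(g/w)\big(1-(1-Kw)A\big).\tag{7}$$

This function takes values in $[1-2Kw,1]$ and equals one where $|g|\ge w$. By (2), $\varepsilon(\pi)\le Cw^2$, so we may take $w=c\sqrt\varepsilon$.

On $\{|g|<w/2\}$, the function $\pi g=(1-Kw)u$ is harmonic. On $\{|g|\le w\}$, the function $(1-\pi)g$ is a product of three factors whose $i$-th derivatives are $O(w^{-i})$, $O(w^{1-i})$ and $O(w^{1-i})$. Hence $\Lambda\le C$ everywhere.

Choose $k=\lfloor n(c'w)^d\rfloor$ with $c'$ small. Then $\Lambda(x)=0$ where $|g(x)|\le w/4$, and $b^2h^2\Lambda<w/4$ everywhere. The last integral in (6) vanishes, and the risk is at most $C/k\le C/(n\varepsilon^{d/2})$.

**Setup for the lower bound.** We only use strictly signed votes, so we may flip all labels and assume that $\Delta g(x_0)>0$ for some $x_0\in S$. Choose a unit vector $e$ and a ball $U$ around $x_0$ on which

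$$\Delta g\ge\lambda>0,\qquad|f|\le\tfrac12,\qquad e\cdot\nabla g\ge1/(2L).$$

Let $U'$ and $U''$ be the concentric balls with one half and one quarter of the radius. Take $c_1\le c_0$ small, so that $B(x,bh)\subset U$ for $x\in U'$. For small $t>0$, each of the two sets

$$T_t^\pm=\{x\in U'':\ t\le\pm g(x)\le2t\}$$

has volume at least $ct$. Fix any thinning with $\varepsilon(\pi)\le\varepsilon$ and any $k\le c_1n$.

**Variance: the risk is at least $c/k$.** Let $k_0$ be a large constant. Suppose first that $k\le k_0$. For large $n$, the $k$ neighbors of a given $x\in U'$ lie in $U$ with probability at least $\frac12$. They then all carry the wrong label with conditional probability at least $4^{-k_0}$. The risk is thus bounded below by a constant.

Now let $k>k_0$ and $t=k^{-1/2}$. Pair each $x\in T_t^+$ with $x'=x-6Lte\in U'$, so that $-Ct\le g(x')\le-t$. Define $r_x\in[ah,bh]$ by $nF_x(r_x)=k$, and put $\mu(x)=nG_x(r_x)$.

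Inclusion of balls gives $|r_x-r_{x'}|\le\|x-x'\|$. The symmetric difference of $B(x,r_x)$ and $B(x',r_{x'})$ therefore has volume at most $C\min\{t,h\}h^{d-1}$, and $|g|\le C(h+t)$ on it. Hence

$$|\mu(x)-\mu(x')|\le Cnth^d=C\sqrt k.$$

It follows that one point $z\in\{x,x'\}$ satisfies $\sigma\mu(z)\le C\sqrt k$, where $\sigma=\operatorname{sgn}g(z)$.

Let $\hat r$ be the distance from $z$ to its $k$-th neighbor, and let $V=V_z(\hat r)$. Apply Lemma 2 with tolerance $C'/\sqrt k$ for a large constant $C'$. With probability at least $\frac34$, we have $\hat r\le bh$ and

$$|V-\mu(z)|\le|V-nG_z(\hat r)|+|nF_z(\hat r)-k|\le2C'\sqrt k,$$

where we used $|g|\le p$.

Let $\bar V$ be the conditional mean of $V$ given the inputs and the deletions. Chebyshev's inequality gives $|V-\bar V|\le2\sqrt k$ with probability at least $\frac34$. So the event $\{\hat r\le bh,\ \sigma\bar V\le C''\sqrt k\}$ has probability at least $\frac12$, and it is determined by the inputs and the deletions.

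On this event, $V$ is conditionally a sum of $k$ independent signs, each with variance at least $\frac34$. For $k_0$ large, the Berry–Esseen theorem gives $\sigma V<0$ with conditional probability at least $c$. The error probabilities at $x$ and $x'$ thus sum to at least $c$. Integrating over $T_t^+$ bounds the risk below by $ct^2=c/k$.

**Bias: the risk is at least $ch^4$ if $h^2\ge K'(\varepsilon+n^{-2/(d+4)})$, for a large constant $K'$.** Put $t=\lambda a^2h^2/(8d+16)$. For $x\in T_t^-$ and $r\in[ah,bh]$, (5) shows that the average of $g$ over $B(x,r)$ is at least $-2t+4t=2t$. Since $|f|\le Ch$ on this ball,

$$G_x(r)\ge ch^{d+2}-Ch\,D(x),\qquad\text{where } D(x)=\int_{B(x,bh)}(1-\pi)p .$$

Fubini's theorem and (2) give $\int_{T_t^-}D\le C\varepsilon th^{d-1}$. By Markov's inequality, $D\le C\varepsilon h^{d-1}$ on at least half of $T_t^-$. There $G_x(r)\ge(ch^2-C\varepsilon)h^d\ge\frac c2h^{d+2}$.

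By (4), such a point receives the wrong label $+1$ with probability at least $1-Ce^{-cnh^{d+4}}\ge\frac12$. The risk is therefore at least $ct^2\asymp h^4$.

**Conclusion.** If the condition of the bias step holds, the risk is at least $cn^{-4/(d+4)}$. Otherwise $k\le Cn(\varepsilon+n^{-2/(d+4)})^{d/2}$, and the variance step gives the claim. ∎

## 3. Learning the Thinning

The thinning (7) uses the unknown function $g$ and requires analyticity. We now assume only $P\in\mathcal P_s(L)$. We are given an independent pilot sample $(X_i',Y_i')_{i\le m}$ from $P$, with $1\le m\le n$. Set

$$\rho=m^{-1/(2s+d)},\qquad J=\lceil s\rceil,\qquad K=5dL^3,\qquad\mathcal X_0=\{x\in\mathcal X:\operatorname{dist}(x,\partial\mathcal X)\ge1/(2L)\}.$$

If $\rho>1/(4K)$, we use $\hat\pi\equiv1$. Secs. 3.1–3.3 treat the remaining case.

### 3.1. Estimation of the Signed Density

Fix a smooth kernel $H$, supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,J$. Let

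$$\varphi(x)=\frac1{m\rho^d}\sum_{i=1}^mY_i'\,H\Big(\frac{x-X_i'}\rho\Big).$$

We control this estimate locally, because a uniform bound would cost a logarithm.

**Lemma 5.** There are random variables $Z(x)\ge1$, $x\in\mathcal X_0$, with $\sup_x\mathbb EZ(x)^q\le C_q$ for every $q\ge1$, such that on $B(x,\rho)$

$$\|D^j(g-\varphi)\|\le Z(x)\rho^{s-j}\quad(0\le j\le2),\qquad\|D^j\varphi\|\le Z(x)\rho^{-(j-s)_+}\quad(1\le j\le J+2).$$

*Proof.* With $\mathbb E\varphi$ in place of $\varphi$, both bounds hold with a constant. The first is Taylor's theorem together with the moment conditions. The second is immediate for $j\le\ell$. For $j>\ell$, put $\ell$ derivatives on $g$, and use the Hölder condition and $\int D^{j-\ell}H=0$.

At a fixed point, a partial derivative of order $j$ of $\varphi-\mathbb E\varphi$ is an average of $m$ centered i.i.d. terms. Their $q$-th absolute moments are at most $C_q\rho^{d-q(d+j)}$. Since $m\rho^d=\rho^{-2s}\ge1$, Rosenthal's inequality bounds the $L^q$ norm of the average by $C_q\rho^{s-j}$ for $q\ge2$.

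Use this for $j\le J+3$, rescale $B(x,\rho)$ to the unit ball, and apply the Sobolev embedding $W^{1,q}\subset L^\infty$ for $q>d$. This gives the same moment bounds for the suprema over $B(x,\rho)$ when $j\le J+2$. Let $Z(x)\ge1$ be the smallest number for which the claimed inequalities hold. ∎

We write $\xi\preceq\zeta$ for $\xi\le CZ(x)^C\zeta$.

### 3.2. Construction of the Anti-Bias

We replace the harmonic function of Theorem 4 by a truncated series $u=\sum_{j=1}^J\alpha_j\varphi^j$. For any function $\alpha$,

$$\Delta(\alpha\varphi^j)=j(j-1)\alpha\|\nabla\varphi\|^2\varphi^{j-2}+j\,(2\nabla\alpha\cdot\nabla\varphi+\alpha\Delta\varphi)\,\varphi^{j-1}+(\Delta\alpha)\varphi^j.$$

Where $\nabla\varphi\ne0$, we therefore put $\alpha_0=0$, $\alpha_1=1$ and

$$\alpha_{j+2}=-\frac{(j+1)(2\nabla\alpha_{j+1}\cdot\nabla\varphi+\alpha_{j+1}\Delta\varphi)+\Delta\alpha_j}{(j+1)(j+2)\|\nabla\varphi\|^2},\qquad A=\sum_{j=1}^J\alpha_j\varphi^{j-1}.\tag{8}$$

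The coefficient $\alpha_2=-\Delta\varphi/(2\|\nabla\varphi\|^2)$ places us at the root of the leading bias, and the later coefficients cancel the higher orders. Indeed, the terms with $\varphi^0,\dots,\varphi^{J-2}$ drop out of $\Delta u$, leaving

$$\Delta(A\varphi)=\big[J(2\nabla\alpha_J\cdot\nabla\varphi+\alpha_J\Delta\varphi)+\Delta\alpha_{J-1}\big]\varphi^{J-1}+(\Delta\alpha_J)\varphi^J.\tag{9}$$

**Lemma 6.** Let $x\in\mathcal X_0$. At every point of $B(x,\rho)$ with $|\varphi|\le\rho$ and $\|\nabla\varphi\|\ge1/(2L)$, we have, for $0\le i\le2$ and $1\le j\le J$,

$$\|D^i\alpha_j\|\preceq\rho^{-(i+j-s)_+},\qquad\|D^i(A-1)\|\preceq\rho^{1-i},\qquad|\Delta(Ag)|\preceq\rho^{s-2}.$$

*Proof.* Consider expressions $\|\nabla\varphi\|^{-2l}\prod_\nu\partial^{\beta_\nu}\varphi$ with $l\ge0$ and all $|\beta_\nu|\ge1$. Call $\omega=\sum_\nu(|\beta_\nu|-1)$ the weight of the expression. Differentiation raises the weight by one. By induction on (8), each entry of $D^i\alpha_j$ is a fixed linear combination of expressions of weight $i+j-1$.

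The map $v\mapsto(v-(s-1))_+$ is superadditive on $[0,\infty)$. By Lemma 5, an expression of weight $\omega$ therefore has modulus $\preceq\rho^{-(\omega+1-s)_+}$. This proves the first bound.

For $j\ge2$, it implies $\|D^i\alpha_j\|\preceq\rho^{2-i-j}$, since $s>2$. We also have $\|D^i(\varphi^{j-1})\|\preceq\rho^{j-1-i}$. The product rule gives the second bound.

The two coefficients in (9) have weights $J$ and $J+1$. Hence

$$|\Delta(A\varphi)|\preceq\rho^{s-J-1}\rho^{J-1}+\rho^{s-J-2}\rho^J=2\rho^{s-2}.$$

Lemma 5 and the second bound give $|\Delta(A(g-\varphi))|\preceq\rho^{s-2}$. Adding these two estimates proves the third bound. ∎

The pilot thus enters the bias of a vote through an error in a Laplacian, which (5) multiplies by $h^2$. This allows the final classifier to be more accurate than the pilot.

### 3.3. Stabilization of the Thinning

Let $\Sigma=\{x\in\mathcal X_0:|\varphi(x)|\le\rho\}$. We *accept* the pilot if $\Sigma$ does not meet $\partial\mathcal X_0$ and if

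$$\|\nabla\varphi\|\ge1/(2L)\quad\text{and}\quad|A-1|\le K\rho\qquad\text{on }\Sigma.$$

In that case we put

$$\hat\pi=1-\chi(\varphi/\rho)\big(1-(1-K\rho)A\big)\ \text{ on }\Sigma,\qquad\hat\pi=1\ \text{ elsewhere}.\tag{10}$$

Otherwise we put $\hat\pi\equiv1$. In either case, $\hat\pi$ is smooth with values in $[1-2K\rho,1]\subset[\frac12,1]$.

**Lemma 7.** For every $q\ge1$, the pilot is rejected with probability at most $C_q\rho^q$.

*Proof.* We may assume that $\rho$ is small. Cover $\mathcal X_0$ by $O(\rho^{-d})$ balls of radius $\rho$ centered in $\mathcal X_0$. Fix a small $\gamma>0$. By Markov's inequality with a high moment, $Z\le\rho^{-\gamma}$ at all centers, except with probability $C_q\rho^q$. We work on this event.

If $\gamma<s-2$, then $g-\varphi$ and its first two derivatives are uniformly $o(1)$ on $\mathcal X_0$ as $\rho\to0$. Thus $\Sigma\subset\{|g|\le1/L\}$. By Definition 1, $\Sigma$ avoids $\partial\mathcal X_0$ and $\|\nabla\varphi\|\ge1/(2L)$ on it. Moreover, $|\alpha_2|\le2L^2(dL+1)\le K-1$ there.

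For $j\ge3$, Lemma 6 gives $|\alpha_j\varphi^{j-1}|\le C\rho^{\min\{2,s-1\}-C\gamma}$, which is $o(\rho)$ for small $\gamma$. Hence $|A-1|\le K\rho$ on $\Sigma$. ∎

### 3.4. The Pruning Procedure

We compute $\varphi$ from the pilot, form $\hat\pi$ by (8) and (10), thin the main sample, and run $k$-NN on what remains. The thinning depends on neither $n$ nor $k$. Define

$$R_{n,m}=m^{-\frac{2s}{2s+d}}\Big(\frac mn\Big)^{\frac4{d+4}}.$$

**Theorem 8.** Let $1\le m\le n$ and $k=\lceil c_2/R_{n,m}\rceil$, where $c_2=c_2(d,s,L)>0$ is sufficiently small. For every $P\in\mathcal P_s(L)$,

$$\mathbb E\,\mathcal E(\psi_{k,\hat\pi})\le CR_{n,m},\qquad\mathbb E\,\varepsilon(\hat\pi)\le Cm^{-\frac2{2s+d}}.$$

*Proof.* We may assume that $n$ is large. Put $\delta=h^2\rho^{s-2}$. The choice of $k$ gives

$$h\asymp\rho\,(m/n)^{1/(d+4)},\qquad\delta^2\asymp1/k\asymp R_{n,m}.$$

For small $c_2$ it also gives $k\le c_0n$ and $Lbh\le\rho/8$. We apply Proposition 3 conditionally on the pilot. It remains to show that

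$$\int_{\{|g|\le1/L\}}|g(x)|\ \mathbb P\big(|g(x)|\le b^2h^2\Lambda(x)\big)\,dx\le C\delta^2.\tag{11}$$

If $\rho>1/(4K)$, then nothing is deleted and $\Lambda\le dL\le C\rho^{s-2}$, so (2) proves (11). Assume now that $\rho\le1/(4K)$, and fix $x$ with $|g(x)|\le1/L$. Then $B(x,\rho)\subset\mathcal X_0$.

*A bound that always holds.* We claim that $\Lambda(x)\preceq1$. This is clear for a rejected pilot. For an accepted pilot, $(1-\hat\pi)g$ vanishes off $\Sigma$. On $\Sigma\cap B(x,\rho)$ it is the product of $\chi(\varphi/\rho)$, $1-(1-K\rho)A$ and $g$. By Lemmas 5 and 6, the derivatives of order $i\le2$ of these factors are $\preceq\rho^{-i}$, $\rho^{1-i}$ and $\rho^{1-i}$, respectively. The product rule proves the claim.

*Points with $|g(x)|>\rho/8$.* The event in (11) forces $\Lambda(x)\ge c\rho/h^2\ge c/h$. All moments of $\Lambda(x)$ are bounded, so its probability is at most $Ch^{2s}\le C\delta^2$.

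*Points with $|g(x)|\le\rho/8$.* Suppose that the pilot is accepted and $Z(x)\rho^s<\rho/4$. Then $|\varphi|<\rho/2$ on $B(x,bh)$, so $\hat\pi g=(1-K\rho)Ag$ there. Lemma 6 gives $\Lambda(x)\preceq\rho^{s-2}$.

By Lemmas 5 and 7, the complementary event has probability $O(\rho^q)$ for every $q$, and on it we still have $\Lambda(x)\preceq1$. The Cauchy–Schwarz inequality yields $\mathbb E\Lambda(x)^4\le C\rho^{4(s-2)}$. By Markov's inequality and (2), these points contribute at most

$$C\int|g|\min\{1,(\delta/|g|)^4\}\le C\delta^2.$$

This proves (11).

Finally, $1-\hat\pi(x)\le2K\rho$, and $1-\hat\pi(x)$ vanishes unless $x\in\mathcal X_0$ and $|g(x)|\le2Z(x)\rho$. Thus $\mathbb E\,\varepsilon(\hat\pi)\le C\rho\int\min\{1,\rho^2/g^2\}\le C\rho^2$. ∎

A separate pilot sample is not needed to reach the minimax rate.

**Corollary 9.** Split a sample of size $2n$ into two halves. Thin each half with the function $\hat\pi$ learned from the other half, and run $k$-NN on the union, with $k$ as in Theorem 8 for $m=n$. Uniformly over $\mathcal P_s(L)$, the expected excess risk is $O(n^{-2s/(2s+d)})$, and the expected deleted fraction is $O(n^{-2/(2s+d)})$.

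*Proof.* Suppose that $W_x^\sigma$ holds for both halves. Then the $k$-th neighbor of $x$ in the union lies at a distance in $[ah,bh]$, and the vote is the sum of two votes of sign $\sigma$. The error probability at $x$ is therefore at most the sum of the two failure probabilities. The proof of Theorem 8 bounds the middle term of (6) for each half. ∎

## 4. Discussion and Related Work

### 4.1. The Limits of Monotone Rules

One might hope to improve Theorem 8 by pruning more aggressively, weighting the neighbors or learning a metric. All of these produce rules of the following kind.

A classifier is *monotone* if its prediction at every point is nondecreasing in each of $Y_1,\dots,Y_n$. It may depend arbitrarily on the pilot, on $X_1,\dots,X_n$ and on independent randomness. In particular, every vote $\operatorname{sgn}\sum_iw_i(x)Y_i$ is monotone if its weights are nonnegative and are computed without the main labels.

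**Theorem 10.** Let $s>2$, $L\ge L_0(d,s)$ and $1\le m\le n$. Every monotone classifier $\psi$ satisfies

$$\sup_{P\in\mathcal P_s(L)}\mathbb E\,\mathcal E(\psi)\ge cR_{n,m}.$$

*Proof.* **A prior.** Let $p\equiv1$, let $x_c$ be the center of the cube, and put

$$g_0(x)=\big(\|x-x_c\|^2-\tfrac1{16}\big)/d.$$

In this proof, $\rho=c_3m^{-1/(2s+d)}$ for a small constant $c_3$. Choose $M\ge c\rho^{1-d}$ points $z_j$ on the sphere $\{g_0=0\}$ at mutual distances greater than $4\rho$.

Identify $\theta_j\in[-1,1]^{d+2}$ with the polynomial in $y\in\mathbb R^d$ that has these coefficients in the basis $1,y_1,\dots,y_d,\|y\|^2$. For $\theta=(\theta_1,\dots,\theta_M)$, define

$$g_\theta(x)=g_0(x)+\rho^s\sum_{j=1}^M\chi\Big(\frac{\|x-z_j\|}{2\rho}\Big)\,\theta_j\Big(\frac{x-z_j}\rho\Big).$$

The summands have disjoint supports. The perturbation has bounded Hölder norm of order $s$, and its $C^1$ norm is $O(\rho^{s-1})$. For large $L_0$ and small $c_3$, each $g_\theta$ therefore defines a law in $\mathcal P_s(L)$, and $|g_\theta|\le\frac12$. We give $\theta$ the uniform prior.

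**Pairs of alternatives.** Put $\beta=\frac1{100}(m/n)^{2/(d+4)}$ and $\delta=\beta\rho^s$. The set

$$T=\bigcup_j\{x\in B(z_j,\rho/2):\ |g_0(x)|\le\rho^s/8\}$$

has volume at least $cM\rho^{d-1}\rho^s\ge c\rho^s$. Fix $x\in T$, let $j$ be the index of its ball, and let $v=(x-z_j)/\rho$. Define

$$\Theta_x=\big\{\theta:\ \theta_j\in[-\tfrac12,\tfrac12]^{d+2},\ \ \delta\le g_\theta(x)\le2\delta\big\}.$$

This set has prior mass at least $c\beta$. Indeed, if the nonconstant coefficients of $\theta_j$ have modulus at most $1/(8d+8)$, then the admissible constant coefficients form an interval of length $\beta$.

For $\theta\in\Theta_x$, obtain $\theta'$ by subtracting from $\theta_j$ the polynomial

$$\zeta(y)=3\beta-\tfrac14\|y-v\|^2.$$

Its coefficients have modulus at most $\frac14$. So $\theta\mapsto\theta'$ is a translation that maps $\Theta_x$ into the support of the prior. Since $g_{\theta'}(x)=g_\theta(x)-3\delta\le-\delta$, the two laws have opposite Bayes labels at $x$.

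**Using monotonicity.** Let $Q(g,g')$ be the probability that $\psi(x)=1$ when the pilot has signed density $g$ and the main sample has signed density $g'$. Put $\bar g=\max\{g_\theta,g_{\theta'}\}$. Coupling the main labels monotonically gives

$$Q(g_\theta,g_\theta)\le Q(g_\theta,\bar g).$$

The difference $\bar g-g_{\theta'}$ lies in $[0,3\delta]$ and vanishes outside the ball of radius $\rho\sqrt{12\beta}$ around $x$. For two signs with means in $[-\frac12,\frac12]$, the Kullback–Leibler divergence is at most $C$ times the squared difference of the means. The divergence between the data laws $(g_\theta,\bar g)$ and $(g_{\theta'},g_{\theta'})$ is thus at most

$$Cm\rho^{2s+d}+Cn\delta^2(\rho\sqrt\beta)^d=C\rho^{2s+d}\big(m+n\beta^{(d+4)/2}\big)\le Cc_3^{2s+d}.$$

For small $c_3$, Pinsker's inequality gives $Q(g_\theta,\bar g)\le Q(g_{\theta'},g_{\theta'})+\frac12$. Hence the error probabilities at $x$ under $\theta$ and $\theta'$ sum to at least $\frac12$.

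Each of these errors costs at least $\delta$, and $\Theta_x$ is disjoint from its translate. Integrating over $\theta\in\Theta_x$ and $x\in T$ bounds the average risk below by $c\delta\beta\rho^s=c\delta^2\asymp R_{n,m}$. ∎

### 4.2. Properties of the Proposed Pruning Method

**(blind)** The decision on a point uses its input and an independent sample. It can be made before the label is acquired.

**(light)** The deleted fraction tends to zero as $m$ grows. For $m=n$, its order $n^{-2/(2s+d)}$ is exactly the budget that Theorem 4 requires for the rate $n^{-2s/(2s+d)}$, even when $P$ is known.

**(optimal)** By Theorems 8 and 10, $R_{n,m}$ is the minimax rate of monotone classifiers, and pruned $k$-NN attains it. There are three regimes.

- Without a pilot, every monotone rule is subject to the barrier $n^{-4/(d+4)}$. This is the case $m=1$.
- For $1\ll m\ll n$, the rate is better than that barrier and better than anything attainable from the pilot alone. Any pilot of size $n^\gamma$ with $\gamma>0$ improves the exponent.
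- For $m=n$, the rate is minimax among all classifiers, because any rule that uses only the pilot is monotone. In particular, the rate in Corollary 9 cannot be improved by any method.

### 4.3. Related Work

**Nearest neighbor rates.** Optimal nonnegative weights improve the constant in (1), but keep the exponent (Samworth, 2012). A local choice of $k$ extends the rate $n^{-4/(d+4)}$ to inputs with heavier tails (Cannings et al., 2020). Faster rates were obtained with signed weights, or by abandoning the vote for local polynomials (Audibert and Tsybakov, 2007). Theorem 10 explains this pattern. It is a statistical relative of the saturation of positive linear operators (Korovkin, 1960), and its proof uses the standard two-point method under a product prior.

**Editing and selection.** Classical editing rules read the labels and have mainly been analyzed for their limiting risk (Devroye et al., 1996, Ch. 19). Supervised kernel thinning (Gong et al., 2024) compresses a sample to save computation. González and Abu-Mostafa (2015) observed that mismatched training inputs can help, and Kolossov et al. (2024) showed that a subsample can beat the full sample. Active learning gains by concentrating a label budget near the boundary (Castro and Nowak, 2008). Our gain has a different source, since our baseline already has every label in the pool.

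**Bias cancellation.** Besides Panknin et al. (2021), the closest ideas are the following. Yoon et al. (2023) multiply two class densities by a common positive weight to reduce the leading bias of a kernel estimate of their ratio. Hall and Turlach (1999) reduce bias by weighting observations, and data sharpening does so by perturbing them (Choi et al., 2000). Cohn (1997) chooses queries to reduce an estimated bias. Shaping the neighborhood for this purpose appears in Short and Fukunaga (1981), Terrell and Scott (1992) and Noh et al. (2010). What we add is cancellation to all orders by blind deletion alone, together with the exact rates and their lower bounds.

## 5. A Closed-Form Toy-Example

Let $d=4$, $p\equiv1$, $r=\|x-x_c\|$ and

$$g(x)=(r^2-r_0^2)/4,$$

where the radius $r_0\in[0.22,0.27]$ is unknown. Since $\Delta g=2$, votes near the boundary lean towards the outer class. By Theorem 4 with $\varepsilon=0$, plain $k$-NN with $k\le c_1n$ has best rate $n^{-1/2}$.

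Reshaping the neighborhoods does not remove this bias. The average of $g$ over an ellipsoid centered at $x$ with semi-axes $l_1,\dots,l_4$ exceeds $g(x)$ by $\sum_il_i^2/24$. At a given volume, the ball already minimizes this quantity.

Now let $\pi$ be a smooth thinning that equals $(5r)^{-2}$ for $0.21\le r\le0.28$. On this shell,

$$\pi g=\big(1-r_0^2/r^2\big)/100,$$

which is harmonic in four dimensions. Proposition 3, with $k$ a small constant multiple of $n$, gives excess risk $O(1/n)$. The same $\pi$ works for every $r_0$ in the range. The thinning therefore does not encode the location of the boundary, which is still learned from the labels.

## 6. Conclusion and Outlook

The rate $n^{-4/(d+4)}$ of the nearest neighbor vote can be overcome by a small change of its training density. Making the signed density harmonic around the decision boundary removes the bias, and a pilot sample suffices to learn this change. We determined the resulting rate in terms of both the pruning budget and the pilot size.

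Our results concern two classes with a regular decision boundary inside the support, and the procedure takes $s$ and $L$ as inputs. The lower bound of Theorem 4 covers thinnings with $\pi\ge\frac12$, whereas Theorem 10 covers every selection based on the pilot and the inputs. The constants were not optimized, and we report no experiments. Adaptation to unknown smoothness and junctions of three or more classes remain open.

## References

- J.-Y. Audibert and A. Tsybakov (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35.
- F. Ayed and S. Hayou (2023). Data pruning and neural scaling laws: fundamental limitations of score-based algorithms. *TMLR*.
- T. Cannings, T. Berrett and R. Samworth (2020). Local nearest neighbour classification with applications to semi-supervised learning. *Ann. Statist.* 48.
- R. Castro and R. Nowak (2008). Minimax bounds for active learning. *IEEE Trans. Inf. Theory* 54.
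- E. Choi, P. Hall and V. Rousson (2000). Data sharpening methods for bias reduction in nonparametric regression. *Ann. Statist.* 28.
- D. Cohn (1997). Minimizing statistical bias with queries. *NIPS* 9.
- L. Devroye, L. Györfi and G. Lugosi (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.
- A. Gong, K. Choi and R. Dwivedi (2024). Supervised kernel thinning. arXiv:2410.13749.
- C. González and Y. Abu-Mostafa (2015). Mismatched training and test distributions can outperform matched ones. *Neural Comput.* 27.
- P. Hall, B. Park and R. Samworth (2008). Choice of neighbor order in nearest-neighbor classification. *Ann. Statist.* 36.
- P. Hall and B. Turlach (1999). Reducing bias in curve estimation by use of weights. *Comput. Statist. Data Anal.* 30.
- P. Hart (1968). The condensed nearest neighbor rule. *IEEE Trans. Inf. Theory* 14.
- G. Kolossov, A. Montanari and P. Tandon (2024). Towards a statistical theory of data selection under weak supervision. *ICLR*.
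- P. Korovkin (1960). *Linear Operators and Approximation Theory*. Hindustan Publishing.
- P. Massart (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
- Y.-K. Noh, B.-T. Zhang and D. Lee (2010). Generative local metric learning for nearest neighbor classification. *NIPS*.
- A. Okuno and H. Shimodaira (2020). Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate. arXiv:2002.03054.
- D. Panknin, K.-R. Müller and S. Nakajima (2021). Optimal sampling density for nonparametric regression. arXiv:2105.11990.
- R. Samworth (2012). Optimal weighted nearest neighbour classifiers. *Ann. Statist.* 40.
- R. Short and K. Fukunaga (1981). The optimal distance measure for nearest neighbor classification. *IEEE Trans. Inf. Theory* 27.
- B. Sorscher, R. Geirhos, S. Shekhar, S. Ganguli and A. Morcos (2022). Beyond neural scaling laws: beating power law scaling via data pruning. *NeurIPS*.
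- G. Terrell and D. Scott (1992). Variable kernel density estimation. *Ann. Statist.* 20.
- D. Wilson (1972). Asymptotic properties of nearest neighbor rules using edited data. *IEEE Trans. Syst. Man Cybern.* 2.
- S. Yoon, F. Park, G. Yun, I. Kim and Y.-K. Noh (2023). Variational weighting for kernel density ratios. *NeurIPS*.
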